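\documentclass[preprint,3p,authoryear,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\expec}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\operatorname{\mathbb{P}}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\begin{frontmatter}

\title{Tails of Gaussian maxima and the randomized Dvoretzky theorem in the $\ell$-position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Once its linear part has been removed, the maximum of a finite-dimensional Gaussian field is shown to obey the same relative deviation bounds as the maximum of $D$ independent Gaussian variables, up to universal constants in front and in the exponents. Here $D$ is the effective rank of the expected Hessian of the maximum. The comparison covers the upper tail, the doubly exponential lower tail and small ball probabilities. For the Gaussian random assignment field, $D=(n-1)^2$. For an arbitrary norm on $\R^d$ in the $\ell$-position or in the position of minimal mean, $D$ is of the order $d$. In either position, a random subspace of dimension at most $c\eps\log d/\log(1/\eps)$ is therefore $(1+\eps)$-spherical with probability at least $1-2d^{-c\eps}$, for $0<\eps\le1/2$. This proves a conjecture of Tikhomirov and answers a question of Paouris and Valettas. The main tool is a hypercontractive inequality for Hessians that involves no choice of basis.
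\end{abstract}

\begin{keyword}
Dvoretzky's theorem \sep Gaussian random field \sep $\ell$-position \sep small ball probability \sep superconcentration
\end{keyword}

\end{frontmatter}

\section{Introduction: the effective dimension of a Gaussian field}

Maxima of Gaussian fields are basic objects in probability, in random optimization and in the geometry of normed spaces. By the Gaussian concentration inequality, such a maximum fluctuates no more than the most variable member of the field. Often it fluctuates much less; see \citet{chatterjee} for an account of this superconcentration phenomenon. Let $G$ be a standard Gaussian vector in $\R^d$. For fixed $\eps,\delta\in(0,1)$ and as $d\to\infty$, the maximum $M=\max_i|G_i|$ and its expectation $m$ satisfy
\begin{equation}
\label{eq:cube}
\begin{gathered}
\prob\{M\ge(1+\eps)m\}=d^{-2\eps-\eps^2+o(1)},\qquad
\prob\{M\le(1-\eps)m\}=\exp\bigl(-d^{2\eps-\eps^2+o(1)}\bigr),\\
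\prob\{M\le\delta m\}=\exp\bigl(-d^{1-\delta^2+o(1)}\bigr).
\end{gathered}
\end{equation}
For the first two probabilities, the concentration inequality only gives $d^{-\eps^2+o(1)}$. We ask which dependent fields satisfy bounds of the form \eqref{eq:cube}, and what then replaces $d$.

Our starting point is the Gaussian random assignment field of \citet{ms}. It consists of the $n!$ variables $g_{n,u}=n^{-1/2}\sum_i c(i,u(i))$, where $u$ is a permutation of $[n]=\{1,\ldots,n\}$ and the $n^2$ costs $c(i,j)$ are independent standard Gaussian variables. These authors proved that the maximum is superconcentrated. They also split off a component common to all the variables, the average $\bar g_n$, which bounds the variance from below. They pointed to a tension between the large number of nearly uncorrelated variables and the small dimension of their span. We show that, for any field, removing a suitable common component leaves a maximum whose relative deviations are bounded in terms of a dimension alone.

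\begin{dfn}
\label{dfn:dim}
Let $U\subset\R^d$ be compact and non-empty. Consider the field $g_u=\ip{u}{G}$, $u\in U$, with maximum $M$, and put $m=\expec(M)$. The field is \emph{reduced} if $\expec(MG)=0$. If $m>0$, its \emph{effective dimension} is
\[
D=\frac{\tr A}{\|A\|_{\mathrm{op}}},\qquad\text{where}\qquad A=\expec\bigl[M\,(GG^\top-\Id)\bigr].
\]
\end{dfn}

By Gaussian integration by parts, $A$ is the expected distributional Hessian of the convex function $x\mapsto\max_u\ip{u}{x}$. It is positive semi-definite, so that $1\le D\le d$, and $\tr A=m$ by Euler's identity. Every field becomes reduced when $U$ is translated by $-\expec(MG)$. This subtracts one Gaussian variable, the linear part of $M$, from all the $g_u$, and it changes neither $m$ nor $A$. For the assignment field, that variable is $\bar g_n$. Our first main result, Theorem~\ref{thm:tails}, states that every reduced field satisfies upper bounds of the form \eqref{eq:cube}, with $D$ in place of $d$ and with other constants.

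For the assignment field, symmetry forces the effective dimension to be as large as possible. In the absence of symmetry, the same can be arranged by a linear change of variables. This leads to a question about norms. The value of a norm at $G$ is the maximum of a reduced field, indexed by the dual unit ball.

\begin{dfn}
\label{dfn:pos}
A norm $\|\cdot\|$ on $\R^d$ is in the \emph{position of minimal mean} if $\expec\|G\|\le\expec\|SG\|$ for every matrix $S$ with determinant one. It is in the \emph{$\ell$-position} if $\expec\|G\|^2\le\expec\|SG\|^2$ for all such $S$.
\end{dfn}

Every norm can be put in either position. Since the work of \citet{milman}, concentration of $\|G\|$ has been the standard route to Dvoretzky's theorem in its randomized form, which says that a norm is almost Euclidean on most subspaces of small dimension. In John's position, the dimension that can be guaranteed for distortion $1+\eps$ is of the order $\eps^2\log d$ and no more \citep[Proposition~2]{tikh18}. \citet{tikh18} obtained the order $\eps\log d/\log(1/\eps)$ in the $\ell$-position for spaces with a $1$-unconditional basis, and conjectured that this assumption can be dropped. \citet{pvb} reached the same order for every norm, in a position built from the Borsuk--Ulam and Alon--Milman theorems. They asked whether their deviation inequality holds in one of the two positions of Definition~\ref{dfn:pos}. Lower deviations and small ball probabilities were treated by \citet{ptv}, for $1$-unconditional norms or in positions chosen for the purpose. Our second main result, Theorem~\ref{thm:norms}, gives all three bounds for every norm in both classical positions. Tikhomirov's conjecture follows (Corollary~\ref{cor:dvor}).

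These earlier results, like those of \citet{tanguy15} for stationary fields, rely on hypercontractivity applied to one partial derivative at a time, as in the inequality of \citet{talagrand}; see also \citet{cel} and the second-order version of \citet{tanguy18}. That method needs a good basis, and a general norm does not come with one. We replace it by Theorem~\ref{thm:hess}, which is invariant under rotations. It has the shape of the level-$k$ inequalities for Boolean functions of \citet{bks} and \citet{kk}, with the sum of squared influences replaced by a functional of the Hessian. That Hermite coefficients of degree two should play the part of influences in a convex setting was proposed by \citet{dns}.

Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:disc} lists some remaining questions.

\section{Main results}
\label{sec:main}

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the positive semi-definite order. Expectations of functions on $\R^d$ are taken at $G$. For a square-integrable function $h$, let $W_k(h)$ be the squared $L_2$ norm of its projection on the Hermite polynomials of degree $k$, and put $A(h)=\expec[h\,(GG^\top-\Id)]$. We call $h$ \emph{regular} if it is smooth and its derivatives of each order $j\ge1$ are bounded.

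All our bounds come from the following inequality. Roughly, it says that $h$ has little weight in the low degrees $k\ge2$ if the range of its Hessian is unlikely to be close to any given direction.

\begin{thm}
\label{thm:hess}
There is a universal constant $C_0\ge1$ with the following property. Let $h$ be regular, and let $P$ and $Q$ be bounded measurable maps from $\R^d$ to the symmetric $d\times d$ matrices such that
\begin{equation}
\label{eq:block}
\begin{pmatrix}P&\nabla^2h\\ \nabla^2h&Q\end{pmatrix}\succeq0\qquad\text{on }\R^d.
\end{equation}
If $\Delta\ge\|\expec P\|_{\mathrm{op}}\expec(\tr Q)$, then
\begin{equation}
\label{eq:level}
W_k(h)\le16\left(\frac{C_0}{1-\theta}\right)^{k-2}\var(h)^{1-\theta}\,\Delta^\theta,
\qquad k\ge2,\quad \tfrac12\le\theta<1.
\end{equation}
The same bound holds for every convex Lipschitz function $h$ if $\Delta\ge\|A(h)\|_{\mathrm{op}}\tr A(h)$.
\end{thm}

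For the maximum of a field, we can take $\Delta=m^2/D$.

\begin{prop}
\label{prop:fine}
Consider a reduced field with $\max_u\var(g_u)=1$ and put $L=\log(e+D/m^2)$. For $t>0$ and $0<\eps<1$,
\begin{align}
\var(M)&\le C/L,\label{eq:var}\\
\prob\{M\ge m+t\}&\le C\exp\bigl(-ct\sqrt L\bigr),\label{eq:up}\\
\prob\{M\le(1-\eps)m\}&\le C\exp\bigl(-c\eps^2m^2Le^{c\eps L}\bigr).\label{eq:low}
\end{align}
\end{prop}

Relative deviations can be bounded without reference to the size of $m$.

\begin{thm}
\label{thm:tails}
For every reduced field with $m>0$ and all $\eps,\delta\in(0,1)$,
\begin{align}
\prob\{M\ge(1+\eps)m\}&\le CD^{-c\eps},\label{eq:a}\\
\prob\{M\le(1-\eps)m\}&\le C\exp\bigl(-cD^{c\eps}\bigr),\label{eq:b}\\
\prob\{M\le\delta m\}&\le C\exp\bigl(-cD^{1-C\delta^2}\bigr).\label{eq:c}
\end{align}
\end{thm}

The field in \eqref{eq:cube} has $D=d$ by symmetry. Hence the orders $\eps$, $\eps$ and $\delta^2$ in the three exponents cannot be improved.

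\begin{cor}
\label{cor:assign}
For $n\ge2$, the field $(g_{n,u}-\bar g_n)_u$ is reduced and has effective dimension $(n-1)^2$. The maximum $M_n$ of the Gaussian random assignment field satisfies $\var(M_n)\le C/\log n$.
\end{cor}

The assignment field has natural coordinates, in which this variance bound can also be obtained from Talagrand's inequality. The next two results concern a setting without such coordinates.

\begin{thm}
\label{thm:norms}
Let $\|\cdot\|$ be a norm on $\R^d$ in the $\ell$-position or in the position of minimal mean, and let $M=\|G\|$. Then $D\ge cd$. Consequently, \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} hold with $d$ in place of $D$.
\end{thm}

A subspace is \emph{$(1+\eps)$-spherical} if the largest and the smallest value of $\|\cdot\|$ on its Euclidean unit sphere have a ratio of at most $1+\eps$.

\begin{cor}
\label{cor:dvor}
Let $\|\cdot\|$ be as in Theorem~\ref{thm:norms}, let $0<\eps\le1/2$ and let $1\le k\le c\eps\log d/\log(1/\eps)$. A uniformly distributed $k$-dimensional subspace of $\R^d$ is $(1+\eps)$-spherical with probability at least $1-2d^{-c\eps}$.
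\end{cor}

The order of $k$ is optimal, as the maximum norm shows \citep{tikh14}.

\section{Proofs}
\label{sec:proofs}

To prove Theorem~\ref{thm:hess}, we reveal $G$ gradually by a version of the stochastic localization of \citet{eldan}. The speed of revelation is a matrix, namely the current conditional expectation of $P$. Each index of a derivative tensor thereby gets a speed. Condition \eqref{eq:block} makes both indices of the Hessian of $h$ fast when $\Delta$ is small. For a polynomial of low degree, one index may become fast, but we show that the second largest speed stays under control. The two functions are then nearly orthogonal. The plan was suggested by the revealment method of \citet{ss} and by the ordering that \citet{queyranne} uses to minimize symmetric submodular functions, although no result of either paper is needed.

We begin with two lemmas on matrices. Fix $\theta\in[1/2,1)$; the constants do not depend on it. Put
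\[
\kappa(x)=\frac1{(1+\sqrt x)^2},\qquad
\zeta_0(x)=\frac{1+3\sqrt x}{(1+\sqrt x)^3},\qquad
\zeta_1(x)=x^\theta\kappa(x)^2 .
\]

\begin{lem}
\label{lem:square}
Let $N$ be a positive definite and $X$ a symmetric operator on a Euclidean space. Write $(N+tX)^\theta=N^\theta+tJ-t^2E+O(t^3)$ as $t\to0$. For $\zeta\in\{\zeta_0,\zeta_1\}$ and every vector $w$,
\[
\int_0^\infty\bigl|(1+N/\sigma)^{-1/2}J\,\zeta(N/\sigma)w\bigr|^2\frac{\dd\sigma}{\sigma^{1+\theta}}
\le\frac{C}{1-\theta}\ip{w}{Ew}.
\]
\end{lem}

\begin{proof}
Let $c_\theta=\sin(\pi\theta)/\pi\ge2(1-\theta)/\pi$. Expanding the resolvent in $x^\theta=c_\theta\int_0^\infty x(\tau+x)^{-1}\tau^{\theta-1}\dd\tau$ gives
\[
J=c_\theta\int_0^\infty(\tau+N)^{-1}X(\tau+N)^{-1}\tau^\theta\dd\tau,\qquad
\ip{w}{Ew}=c_\theta\int_0^\infty\bigl|(\tau+N)^{-1/2}X(\tau+N)^{-1}w\bigr|^2\tau^\theta\dd\tau .
\]
Both sides of the claim are thus sums over the eigenvalues $\lambda$ of $N$. Fix one of them, with spectral projection $\Pi$, and put
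\[
a(\sigma)=\frac{\sigma^{(1-\theta)/2}}{(\sigma+\lambda)^{1/2}}\,|\Pi J\zeta(N/\sigma)w|,\qquad
b(\tau)=\frac{\tau^{(1+\theta)/2}}{(\tau+\lambda)^{1/2}}\,|\Pi X(\tau+N)^{-1}w| .
\]
It suffices to show that $\int a^2\,\dd\sigma/\sigma\le C\int b^2\,\dd\tau/\tau$.

We have $\Pi J=\Pi Xq(N)$ with $q(r)=(r^\theta-\lambda^\theta)/(r-\lambda)$. The function $F(r)=q(r)\zeta(r/\sigma)$ is holomorphic off $(-\infty,0]$ and real on $(0,\infty)$. It extends continuously to both sides of the cut and is $O(1/|r|)$ at infinity. Cauchy's formula on a keyhole contour yields
\begin{equation}
\label{eq:cauchy}
F(r)=-\frac1\pi\int_0^\infty\frac{\imag F(-\tau+\mathrm i0)}{\tau+r}\,\dd\tau,\qquad r>0 .
\end{equation}
At the point $-\tau+\mathrm i0$, we have $|q|\le2(\tau+\lambda)^{\theta-1}$ and $|\imag q|\le\pi(1-\theta)(\tau+\lambda)^{\theta-1}$. At the point $-y+\mathrm i0$, we have $|\zeta|\le3/(1+y)$, and $|\imag\zeta|\le3\sqrt y$ if $y\le1$. For $\zeta_0$, the last bound follows from
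\begin{equation}
\label{eq:zeta}
1-\zeta_0(x)=\frac{3x+x^{3/2}}{(1+\sqrt x)^3}.
\end{equation}
Write $y=\tau/\sigma$. Then $|\imag F(-\tau+\mathrm i0)|$ is at most $C(\tau+\lambda)^{\theta-1}(1-\theta+\sqrt y)$ if $y\le1$, and at most $C(\tau+\lambda)^{\theta-1}/y$ if $y>1$. Moreover,
\[
\frac{(\sigma\tau)^{(1-\theta)/2}(\tau+\lambda)^{\theta-1/2}}{(\sigma+\lambda)^{1/2}}
\le y^{(1-\theta)/2}\max(1,y)^{\theta-1/2}.
\]
Inserting \eqref{eq:cauchy} into $\Pi J\zeta(N/\sigma)w=\Pi XF(N)w$, we find
\[
a(\sigma)\le C\int_0^\infty K(\tau/\sigma)\,b(\tau)\frac{\dd\tau}\tau,\qquad
K(y)=\begin{cases}(1-\theta)y^{(1-\theta)/2}+y^{1/2}&\text{if }y\le1,\\ y^{-1/2}&\text{if }y>1.\end{cases}
\]
Since $\int K(y)\,\dd y/y=6$, Young's convolution inequality on the multiplicative group $(0,\infty)$ concludes the proof.
\end{proof}

In the next lemma, an operator on one factor of a tensor product is identified with its extension to the product. Operators on different factors commute.

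\begin{lem}
\label{lem:two}
For $i=1,2$, let $N_i$ be a positive definite and $X_i$ a symmetric operator on a Euclidean space $\mathcal H_i$. For $\psi,\phi\in\mathcal H_1\otimes\mathcal H_2$, the coefficient of $t^2$ in the Taylor expansion at zero of
\[
\Phi(t)=\Bigl\langle\psi+t\phi,\bigl[(N_1+tX_1)^{-\theta}+(N_2+tX_2)^{-\theta}\bigr]^{-1}(\psi+t\phi)\Bigr\rangle
\]
is at most $C(1-\theta)^{-1}\ip{\phi}{(N_1+N_2)^\theta\phi}$.
\end{lem}

\begin{proof}
Let $J_i$ and $E_i$ be as in Lemma~\ref{lem:square}. Put $\Lambda_i=N_i^\theta$, $S=\Lambda_1+\Lambda_2$, $\Omega=\Lambda_1\Lambda_2S^{-1}$ and $|w|_*^2=\ip{w}{S^{-1}w}$. Define
\[
z=\Omega\psi,\qquad\alpha_i=\Lambda_i^{-1}z,\qquad\phi_i=\Lambda_i^{-1}\Omega\phi,\qquad v_i=J_i\alpha_i,\qquad
\mathcal E=\ip{\alpha_1}{E_1\alpha_1}+\ip{\alpha_2}{E_2\alpha_2}\ge0,
\]
as well as $\beta_1=\phi_1-S^{-1}(v_1-v_2)$ and $\beta_2=\phi_2+S^{-1}(v_1-v_2)$. Then $\alpha_1+\alpha_2=\psi$ and $\beta_1+\beta_2=\phi$.

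For positive definite $O_1$ and $O_2$, the minimum of $\ip{w_1}{O_1w_1}+\ip{w_2}{O_2w_2}$ over $w_1+w_2=w$ is $\ip{w}{(O_1^{-1}+O_2^{-1})^{-1}w}$. Therefore
\[
\Phi(t)\le\sum_{i=1}^2\ip{\alpha_i+t\beta_i}{(N_i+tX_i)^\theta(\alpha_i+t\beta_i)},
\]
with equality at $t=0$. Using $\Lambda_1\phi_1=\Lambda_2\phi_2$, we see that the coefficient of $t^2$ in $\Phi$ is at most
\[
\sum_{i=1}^2\bigl(\ip{\beta_i}{\Lambda_i\beta_i}+2\ip{\beta_i}{v_i}\bigr)-\mathcal E
=\ip{\phi}{\Omega\phi}+2\sum_{i=1}^2\ip{\phi_i}{v_i}-|v_1-v_2|_*^2-\mathcal E .
\]
Here $\Omega\preceq S\preceq2(N_1+N_2)^\theta$. Also $\ip{\phi_i}{v_i}\le\ip{\phi}{S\phi}^{1/2}|v_i|_*$, because $\Lambda_i^{-1}\Omega$ is a contraction commuting with $S$. The lemma thus follows by completing the square, once we have shown that
\begin{equation}
\label{eq:claim}
|v_1|_*^2+|v_2|_*^2\le C|v_1-v_2|_*^2+\frac{C\mathcal E}{1-\theta}.
\end{equation}

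Let $K_\sigma=\kappa(N_1/\sigma)\kappa(N_2/\sigma)$, and let all integrals below be with respect to $\sigma^{-1-\theta}\dd\sigma$ on $(0,\infty)$. On a joint eigenspace of $N_1$ and $N_2$ where the larger eigenvalue is $\lambda$, the operator $K_\sigma^2$ lies between $\kappa(\lambda/\sigma)^4$ and $\kappa(\lambda/\sigma)^2$. Hence
\begin{equation}
\label{eq:equiv}
c|w|_*^2\le\int|K_\sigma w|^2\le C|w|_*^2 .
\end{equation}
For each $\sigma$, split $v_i=v_i'+v_i''$ with $v_i'=J_i\zeta_0(N_i/\sigma)\alpha_i$. As $\kappa(x)\le(1+x)^{-1/2}$, Lemma~\ref{lem:square} gives $\int|K_\sigma v_i'|^2\le C\mathcal E/(1-\theta)$.

The remaining parts are nearly orthogonal. Indeed, let $Y_i=\Lambda_i^{-1}\,(1-\zeta_0)(N_i/\sigma)\,J_i\,\kappa(N_i/\sigma)^2$, which acts on the $i$th factor only. Since $Y_1$ and $Y_2^\top$ commute,
\[
\ip{K_\sigma v_1''}{K_\sigma v_2''}=\ip{z}{Y_1Y_2^\top z}=\ip{Y_2z}{Y_1z}.
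\]
From $z=\Lambda_i\alpha_i$ we get
\[
Y_iz=(N_i/\sigma)^{-\theta}\,(1-\zeta_0)(N_i/\sigma)\,J_i\,\zeta_1(N_i/\sigma)\alpha_i .
\]
By \eqref{eq:zeta}, $0\le x^{-\theta}(1-\zeta_0(x))\le x^{-\theta}\min(3x,1)\le5(1+x)^{-1/2}$. Lemma~\ref{lem:square} therefore also gives $\int|Y_iz|^2\le C\mathcal E/(1-\theta)$. Now integrate the identity
\[
|K_\sigma v_1''|^2+|K_\sigma v_2''|^2=|K_\sigma(v_1-v_2-v_1'+v_2')|^2+2\ip{Y_2z}{Y_1z}
\]
and use \eqref{eq:equiv} to obtain \eqref{eq:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hess}]
For $\eta>0$ and $s=\|\expec P\|_{\mathrm{op}}+\eta$, the pair $((P+\eta\Id)/s,\,sQ)$ also satisfies \eqref{eq:block}. As $\eta$ is arbitrary, we may assume that $\expec P\preceq\Id$, that $\Delta=\expec(\tr Q)$, and that $\eta\Id\preceq P\preceq\eta^{-1}\Id$ for some $\eta>0$.

\emph{Step 1: the localization.} For a measurable tensor-valued function $F$ of polynomial growth, put $\bar F(x,\Gamma)=\expec F(x+\Gamma G)$. This is smooth in $x\in\R^d$ and in the invertible matrix $\Gamma$. Let $B$ be a Brownian motion in $\R^d$ and solve
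\[
\dd x_t=\Gamma_tR_t^{1/2}\dd B_t,\qquad
\dd\Gamma_t=-\tfrac12\Gamma_tR_t\,\dd t,\qquad
R_t=\Gamma_t^\top\bar P(x_t,\Gamma_t)\Gamma_t,
\]
with $x_0=0$ and $\Gamma_0=\Id$. Write $\bar F_t=\bar F(x_t,\Gamma_t)$ and $\Sigma_t=\Gamma_t\Gamma_t^\top$. Then $\dd\Sigma_t=-\Gamma_tR_t\Gamma_t^\top\dd t$, that is, $\dd(\Sigma_t^{-1})=\bar P_t\,\dd t$. Hence
\begin{equation}
\label{eq:sigma}
(1+t/\eta)^{-1}\Id\preceq\Sigma_t\preceq(1+\eta t)^{-1}\Id ,
\end{equation}
and the quadratic variation of $x$ is $\Id-\Sigma_t\preceq\Id$. The solution therefore exists for all times, $\sup_t|x_t|$ has moments of all orders, and $x_t$ has a limit $x_\infty$. By It\^o's formula and the heat equation, $\dd\bar F_t=\nabla_x\bar F(x_t,\Gamma_t)\cdot\dd x_t$. Thus $\bar F_t$ is a martingale, bounded in every $L_p$. If $F$ is continuous, its limit is $F(x_\infty)$. In particular, $x_\infty$ is standard Gaussian.

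From now on we mostly omit the index $t$. On $(\R^d)^{\otimes j}$, let $R^{(l)}$ be $R$ acting on the $l$th factor and let $N_j=R^{(1)}+\cdots+R^{(j)}$, with $N_0=0$. If $f$ is regular or a polynomial, define the symmetric tensors
\[
\psi_j(f)=(j!)^{-1/2}(\Gamma^\top)^{\otimes j}\,\overline{\nabla^jf},\qquad j\ge0 .
\]
For certain symmetric matrices $X_i$, we have
\begin{equation}
\label{eq:ito}
\dd R=\sum_{i=1}^dX_i\,\dd B^i-R^2\dd t,\qquad
\dd\psi_j=\sum_{i=1}^d\phi_{j,i}\,\dd B^i-\tfrac12N_j\psi_j\,\dd t,
\end{equation}
where $\phi_{j,i}$ is the contraction of $\sqrt{j+1}\,\psi_{j+1}$ with the $i$th column of $R^{1/2}$. For any operator $O$ on $(\R^d)^{\otimes j}$ and two such functions $f$ and $f'$,
\begin{equation}
\label{eq:qv}
\sum_i\ip{\phi_{j,i}(f)}{O\phi_{j,i}(f')}=(j+1)\ip{\psi_{j+1}(f)}{(O\otimes R)\psi_{j+1}(f')}.
\end{equation}
Take $O=\Id$ and use the symmetry of the tensors. The drift of $\ip{\psi_j(f)}{\psi_j(f')}$ is then seen to be
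\[
\ip{\psi_{j+1}(f)}{N_{j+1}\psi_{j+1}(f')}-\ip{\psi_j(f)}{N_j\psi_j(f')}.
\]
By \eqref{eq:sigma}, these terms are integrable with respect to $\dd t\otimes\prob$, and $\psi_1\to0$ in $L_2$. Adding the cases $j=0$ and $j=1$, we obtain
\begin{equation}
\label{eq:flux}
\expec\int_0^\infty\ip{\psi_2(f)}{N_2\psi_2(f')}\,\dd t=\cov(f,f')-\ip{\expec\nabla f}{\expec\nabla f'}.
\end{equation}

\emph{Step 2: the second largest speed.} Let $j\ge2$ and $r\in(0,\infty)^j$. With $r_I=\sum_{l\in I}r_l$, put
\[
\omega_j(r)=2^{-j}\sum_{\varnothing\ne I\subsetneq[j]}\bigl(r_I^{-\theta}+r_{[j]\setminus I}^{-\theta}\bigr)^{-1}.
\]
This function is increasing in each argument. Let $\nu=\sum_lr_l$ and $s=\nu-\max_lr_l$, so that $\nu s\le\sum_lr_l(\nu-r_l)\le2\nu s$. For a uniformly distributed subset $I$ of $[j]$, the variable $\mu=\min(r_I,r_{[j]\setminus I})$ satisfies $r_Ir_{[j]\setminus I}/\nu\le\mu\le s$. Hence $\expec\mu\ge\sum_lr_l(\nu-r_l)/(4\nu)\ge s/4$, and
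\[
\omega_j(r)\ge\tfrac12\expec(\mu^\theta)\ge\tfrac12s^{\theta-1}\expec\mu\ge s^\theta/8 .
\]
Jensen's inequality with weights $r_l/\nu$ now gives
\begin{equation}
\label{eq:scalar}
\sum_lr_l(\nu-r_l)^\theta\le\nu(2s)^\theta\le16\,\nu\,\omega_j(r).
\end{equation}
Define $\Omega_j=\omega_j(R^{(1)},\ldots,R^{(j)})$. This positive definite operator commutes with $N_j$.

\emph{Step 3: polynomials.} Let $p$ be the Hermite projection of $h$ of degree $k$. In this step $\psi_j=\psi_j(p)$. For $j\ge2$, put
\[
V_j=\ip{\psi_j}{\Omega_j\psi_j},\qquad\mathcal I_j=\expec\int_0^\infty\ip{\psi_j}{N_j\Omega_j\psi_j}\,\dd t .
\]
We apply It\^o's formula to $V_j$, which is a smooth function of $(R,\psi_j)$. By \eqref{eq:ito}, its drift has three parts. The drift of $\psi_j$ contributes $-\ip{\psi_j}{N_j\Omega_j\psi_j}$. The drift of $R$ contributes a non-positive amount, since it lowers the eigenvalues of $R$ and preserves the eigenvectors. The third part is the sum over $i$ of the second-order Taylor coefficients of $V_j$ in the directions $(X_i,\phi_{j,i})$.

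For each subset $I$ in the definition of $\omega_j$, apply Lemma~\ref{lem:two} to the operators $\sum_{l\in I}R^{(l)}$ and $\sum_{l\notin I}R^{(l)}$. They are linear in $R$ and act on complementary groups of factors. By \eqref{eq:qv}, the symmetry of $\psi_{j+1}$ and \eqref{eq:scalar}, the third part is at most
\begin{align*}
\frac C{1-\theta}\sum_i\ip{\phi_{j,i}}{N_j^\theta\phi_{j,i}}
&=\frac C{1-\theta}\Bigl\langle\psi_{j+1},\sum_{l=1}^{j+1}R^{(l)}\bigl(N_{j+1}-R^{(l)}\bigr)^\theta\psi_{j+1}\Bigr\rangle\\
&\le\frac{C_1}{1-\theta}\ip{\psi_{j+1}}{N_{j+1}\Omega_{j+1}\psi_{j+1}},
\end{align*}
with $C_1\ge1$ universal. Since $V_j\ge0$, stopping and monotone convergence yield
\[
\mathcal I_j\le V_j(0)+\frac{C_1}{1-\theta}\,\mathcal I_{j+1}.
\]
The tensor $\psi_{k+1}$ vanishes identically. At time zero, $\psi_j=0$ for $j<k$ and $|\psi_k|^2=W_k(h)$, while $R_0=\expec P\preceq\Id$ implies $\Omega_k\preceq k\,\Id$. It follows that
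\begin{equation}
\label{eq:poly}
\mathcal I_2\le k\left(\frac{C_1}{1-\theta}\right)^{k-2}W_k(h).
\end{equation}

\emph{Step 4: the function $h$.} In this step $\psi=\psi_2(h)$ and $H=\nabla^2h$. Averaging \eqref{eq:block} and taking a Schur complement gives $\bar H\bar P^{-1}\bar H\preceq\bar Q$. Therefore
\[
\ip{\psi}{(R^{-1}\otimes R+R\otimes R^{-1})\psi}
=\tr\bigl(\bar H\bar P^{-1}\bar H\,\Gamma R\Gamma^\top\bigr)\le\tr\bigl(\bar Q\,\Gamma R\Gamma^\top\bigr).
\]
The right-hand side is minus the drift of the non-negative process $\tr(\bar Q\Sigma)$, which starts at $\Delta$. Its expected integral over time is thus at most $\Delta$. For $r\ge r'>0$, we have
\[
\frac{r+r'}{\omega_2(r,r')}\le\frac{4(r+r')}{(r')^\theta}\le8(r+r')^{1-\theta}\left(\frac r{r'}+\frac{r'}r\right)^\theta .
\]
Expand $\psi$ in a product eigenbasis and apply H\"older's inequality. Together with \eqref{eq:flux} for $f=f'=h$, this gives
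\[
\expec\int_0^\infty\ip{\psi}{N_2\Omega_2^{-1}\psi}\,\dd t\le8\var(h)^{1-\theta}\Delta^\theta .
\]
For $(f,f')=(h,p)$, the right-hand side of \eqref{eq:flux} equals $W_k(h)$. By the Cauchy--Schwarz inequality,
\[
W_k(h)^2\le8\,\mathcal I_2\var(h)^{1-\theta}\Delta^\theta .
\]
Since $k\le2^{k-1}$, inequality \eqref{eq:poly} now yields \eqref{eq:level} with $C_0=2C_1$.

\emph{Step 5: convex functions.} Let $h$ be convex and regular, so that $A(h)=\expec\nabla^2h$. Then \eqref{eq:block} holds with $P=Q=\nabla^2h$. If $h$ is only convex and Lipschitz, consider
\[
T_\rho h(x)=\expec h\bigl(\rho x+\sqrt{1-\rho^2}\,G\bigr),\qquad0<\rho<1 .
\]
This function is convex and regular, with $W_k(T_\rho h)=\rho^{2k}W_k(h)$ and $A(T_\rho h)=\rho^2A(h)$. Apply the result to $T_\rho h$ and let $\rho\to1$.
\end{proof}

We next sum over the degrees. Recall that $\sum_kkW_k(h)=\expec|\nabla h|^2$.

\begin{lem}
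\label{lem:noise}
Suppose that $h$ satisfies \eqref{eq:level} with $\Delta>0$ and that $\expec|\nabla h|^2\le b$, where $b>0$. Put $L=\log(e+b/\Delta)$. Then
\begin{align}
\sum_{k\ge2}r^kW_k(h)&\le CbL^{-1}e^{-c(1-r)L},&&0<r\le1,\label{eq:noise1}\\
\sum_{k\ge2}r^kW_k(h)&\le32\,r^2\,b^{2C_0r}\Delta^{1-2C_0r},&&0<r\le1/(4C_0).\label{eq:noise2}
\end{align}
\end{lem}

\begin{proof}
We have $\var(h)\le b$. For \eqref{eq:noise2}, sum \eqref{eq:level} with $1-\theta=2C_0r$.

If $b<\Delta$, then $L$ is bounded and \eqref{eq:noise1} is immediate. Otherwise $\Delta\le4be^{-L}$, and \eqref{eq:level} with $\theta=1/2$ gives $W_k(h)\le C^kbe^{-L/2}$. For a small universal $c_1>0$, the degrees $k\le c_1L$ therefore contribute at most $Cbe^{-L/4}$. The other degrees contribute at most $e^{-c_1(1-r)L}\,b/(c_1L)$.
\end{proof}

\begin{lem}
\label{lem:grad}
Let $f$ be regular, convex and $1$-Lipschitz. Suppose that $\expec\nabla f=0$ and $A(f)\preceq\lambda\Id$, where $0<\lambda<1$. Then $\expec(\nabla f\nabla f^\top)\preceq16\lambda^{2/3}\Id$.
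\end{lem}

\begin{proof}
By rotation invariance, it suffices to bound the $L_2$ norm of $v=\partial_1f$. Let $w$ be its conditional expectation given $G_2,\ldots,G_d$. Since this conditional expectation commutes with $T_\rho$,
\[
\|v\|_{L_2}\le\|v-w\|_{L_2}+\|w-T_\rho w\|_{L_2}+\|T_\rho v\|_{L_2}.
\]
A smooth non-decreasing function $F\colon\R\to[-1,1]$ satisfies
\[
\var F(G_1)\le2\expec|F(G_1)-F(0)|=2\int F'(y)\prob\{G_1>|y|\}\,\dd y\le3\expec F'(G_1).
\]
Hence $\|v-w\|_{L_2}^2\le3\lambda$. The function $w(x)=\expec[G_1f(G_1,x_2,\ldots,x_d)]$ is $1$-Lipschitz, so that
\[
\|w-T_\rho w\|_{L_2}^2\le(1-\rho)\sum_kkW_k(w)\le1-\rho .
\]
Finally, integration by parts shows that $H=T_\rho(\nabla^2f)$ satisfies $0\preceq H\preceq(1-\rho^2)^{-1/2}\Id$. The function $T_\rho v$ has mean zero, and its gradient is $\rho$ times the first column of $H$. By the Poincar\'e inequality,
\[
\|T_\rho v\|_{L_2}^2\le\expec(H^2)_{11}\le\lambda(1-\rho)^{-1/2}.
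\]
Choosing $1-\rho=\lambda^{2/3}$ gives $\|v\|_{L_2}\le4\lambda^{1/3}$.
\end{proof}

For lower tails we need two published results, from \citet{pva} and \citet{harge} respectively.

\begin{thm}[Paouris and Valettas]
\label{thm:pv}
If $F$ is convex, square-integrable and non-constant, then $\prob\{F\le\expec F-t\sqrt{\var F}\}\le e^{-ct^2}$ for all $t>1$.
\end{thm}

\begin{thm}[Harg\'e]
\label{thm:harge}
If $X$ has a log-concave density with respect to the law of $G$, then $\expec F(X-\expec X)\le\expec F(G)$ for every convex Lipschitz function $F$.
\end{thm}

The idea of applying Theorem~\ref{thm:pv} to $T_\rho f$ rather than to $f$ is taken from \citet{ptv}.

\begin{proof}[Proof of Proposition~\ref{prop:fine}]
The function $f(x)=\max_u\ip{u}{x}$ is convex and $1$-Lipschitz, and $\expec\nabla f=0$. As $\nabla f\in U$ almost everywhere, the origin lies in the convex hull of $U$. So does a unit vector $u_0$. Hence $f\ge\max(\ip{u_0}{\cdot},0)$ and
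\begin{equation}
\label{eq:mlow}
m\ge1/\sqrt{2\pi}.
\end{equation}
By Theorem~\ref{thm:hess}, Lemma~\ref{lem:noise} applies to $f$ with $b=1$ and $\Delta=m^2/D$. Since $W_1(f)=0$, the case $r=1$ of \eqref{eq:noise1} is \eqref{eq:var}.

\emph{Upper tail.} The Gaussian concentration inequality gives $\prob\{M\ge m+t\}\le e^{-t^2/2}$. This implies \eqref{eq:up} if $t\ge\sqrt L$, and also if $L$ is bounded. We may thus assume that $t\le\sqrt L$ and that $\Delta$ is below a small universal constant. It suffices to prove the bound for $F=T_\rho f$, uniformly in $\rho<1$. This function is regular, convex and $1$-Lipschitz. It has mean $m$ and variance at most $C/L$, and it satisfies $\expec\nabla F=0$ and
\[
\|A(F)\|_{\mathrm{op}}^2\le\|A(F)\|_{\mathrm{op}}\tr A(F)\le\Delta .
\]
By Lemma~\ref{lem:grad},
\begin{equation}
\label{eq:gradcov}
\expec(\nabla F\nabla F^\top)\preceq16\Delta^{1/3}\Id .
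\end{equation}

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi'=1$ on $[1,\infty)$ and $0\le\chi''\le2$. Let $\eta=L^{-1/2}$. For $s\in\R$, put
\[
h=\eta\,\chi\bigl((F-s)/\eta\bigr),\qquad p(s)=\prob\{F>s\}.
\]
Then $h$ is regular and $\nabla^2h=H_1+H_2$, where $H_1=\chi'\nabla^2F$ and $H_2=\eta^{-1}\chi''\nabla F\nabla F^\top$ are positive semi-definite. We have $\expec H_i\preceq\lambda_i\Id$ with $\lambda_1=\|A(F)\|_{\mathrm{op}}$ and $\lambda_2=32\Delta^{1/3}/\eta$. Condition \eqref{eq:block} holds for $P=H_1/\lambda_1+H_2/\lambda_2$ and $Q=\lambda_1H_1+\lambda_2H_2$, and
\[
\|\expec P\|_{\mathrm{op}}\expec(\tr Q)\le2\bigl(\Delta+64L\Delta^{1/3}\bigr)\le\Delta^{1/4}.
\]
Further, $\expec|\nabla h|^2\le p(s)$. By \eqref{eq:gradcov} and the Cauchy--Schwarz inequality, $W_1(h)=|\expec(\chi'\nabla F)|^2\le16\Delta^{1/3}p(s)$.

Suppose that $\Delta^{1/8}\le p(s)\le1/2$. Theorem~\ref{thm:hess} and \eqref{eq:noise1} give
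\[
\var(h)\le16\Delta^{1/3}p(s)+\frac{Cp(s)}{\log(e+\Delta^{-1/8})}\le C\eta^2p(s).
\]
Since $h$ vanishes with probability at least $1/2$, we have $\expec(h^2)\le2\var(h)$. On the event $\{F>s+K\eta\}$, with $K>1$, we have $h\ge(K-1)\eta$. Markov's inequality then yields $p(s+K\eta)\le p(s)/2$ for a large universal $K$.

Iterate this bound, starting from a median of $F$, which lies within $C\eta$ of $m$. We obtain
\[
p(m+t)\le Ce^{-ct/\eta}+\Delta^{1/8}.
\]
For $t\le\sqrt L$, we have $\Delta^{1/8}\le2e^{-L/8}\le2e^{-t\sqrt L/8}$, and \eqref{eq:up} follows.

\emph{Lower tail.} Let $q$ be the probability in \eqref{eq:low}, which we may assume to be positive. Let $X$ have the law of $G$ conditioned on the convex set $\{f\le(1-\eps)m\}$, independently of $G$. Put $Y=X-\frac12\expec X$. Then
\[
Y+\tfrac12\sqrt\eps\,G=\tfrac12X+\tfrac12\bigl(X-\expec X+\sqrt\eps\,G\bigr).
\]
By convexity, Theorem~\ref{thm:harge} and the homogeneity of $f$,
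\[
\expec f\bigl(Y+\tfrac12\sqrt\eps\,G\bigr)\le\tfrac12(1-\eps)m+\tfrac12m\sqrt{1+\eps}\le(1-\eps/4)m .
\]
Let $\rho=(1+\eps/4)^{-1/2}$ and $F=T_\rho f$. Then $F(y)=\rho\expec f(y+\frac12\sqrt\eps\,G)$, and so $\expec F(Y)\le(1-\eps/4)m$, whereas $\expec F(G)=m$.

The relative entropy of $X$ with respect to $G$ is $\log(1/q)$. That of $Y$ is no larger, since $Y$ is a translate of $X$ with $\expec|Y|^2\le\expec|X|^2$. Theorem~\ref{thm:pv} implies that $\expec\exp\{c(m-F(G))_+^2/\var F\}\le C$. The variational formula for relative entropy and Jensen's inequality give
\[
\log(C/q)\ge\frac{c\expec(m-F(Y))_+^2}{\var F}\ge\frac{c\eps^2m^2}{16\var F}.
\]
As $1-\rho^2\ge\eps/5$, inequality \eqref{eq:noise1} with $r=\rho^2$ shows that $\var F\le CL^{-1}e^{-c\eps L}$. This proves \eqref{eq:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
The statement is invariant under scaling, so we may work in the setting of Proposition~\ref{prop:fine}. Since $M$ dominates a standard Gaussian variable, $\prob\{M\ge2m\}\ge ce^{-4m^2}$. Comparing this with \eqref{eq:up}, as in \citet[Proposition~2.5]{pvb}, and using \eqref{eq:mlow}, we find $L\le Cm^2$. Hence $\log D\le L+2\log m\le Cm^2$. We distinguish two cases:
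\begin{enumerate}[(i)]
\item If $m^2\le\sqrt D$, then $L\ge\frac12\log D$ and $m^2L\ge c(\log D)^2$.
\item If $m^2>\sqrt D$, then $m^2L\ge\sqrt D\ge cD^{1/4}(\log D)^2$.
\end{enumerate}
In both cases, \eqref{eq:up} with $t=\eps m$ gives \eqref{eq:a}. If $\eps\log D\ge1$, then in both cases \eqref{eq:low} gives \eqref{eq:b}. If $\eps\log D<1$, then \eqref{eq:b} is trivial for large $C$.

For \eqref{eq:c}, suppose first that $\gamma=32C_0\delta^2$ is at most $1/2$. Let $\rho=4\delta$ and $F=T_\rho f$, with $f$ as in the previous proof. If $f(x)\le\delta m$, then sublinearity gives
\[
F(x)\le\rho\delta m+m\sqrt{1-\rho^2}\le m-4\delta^2m .
\]
By \eqref{eq:noise2} with $r=\rho^2$, we have $\var F\le C\delta^4(m^2/D)^{1-\gamma}$. Theorem~\ref{thm:pv} and \eqref{eq:mlow} yield
\[
\prob\{M\le\delta m\}\le C\exp\bigl(-cm^{2\gamma}D^{1-\gamma}\bigr)\le C\exp\bigl(-cD^{1-\gamma}\bigr).
\]
If $\gamma>1/2$, then $1-C\delta^2\le0$ for large $C$, and \eqref{eq:c} is trivial.
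\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:assign}]
We have $\bar g_n=n^{-3/2}\sum_{i,j}c(i,j)$. Thus $g_{n,u}-\bar g_n$ is the inner product of the cost matrix with the matrix whose entries are $n^{-1/2}(\mathbf 1_{\{u(i)=j\}}-1/n)$. These matrices lie in the space of matrices with zero row and column sums, which has dimension $(n-1)^2$. Row and column permutations act orthogonally on this space and leave the maximum invariant. The action is the outer tensor product of two standard representations of the symmetric group, so it is irreducible and non-trivial. The invariant vector $\expec(MG)$ therefore vanishes. The matrix $A$, whose eigenspaces are invariant, is scalar. Hence $D=(n-1)^2$.

After rescaling to unit variances, $m^2\le2\log(n!)\le2n\log n$, and so $L\ge c\log n$. The variable $\bar g_n$ has variance $1/n$ and is independent of the reduced field \citep{ms}. By \eqref{eq:var}, $\var(M_n)\le1/n+C/\log n$.
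\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
Let $f=\|\cdot\|$. The field is reduced because $f$ is even. Let $h$ be $f$ or $f^2$, according to the position, and let $S$ be symmetric with trace zero. Differentiating the Gaussian density shows that the derivative of $s\mapsto\expec h(e^{sS}G)$ at zero is $\tr(SA(h))$. By minimality this derivative vanishes, so $A(h)$ is scalar. In the position of minimal mean, we obtain $D=d$.

In the $\ell$-position, put $\ell^2=\expec(f^2)$. Euler's identity gives $A(f^2)=(2\ell^2/d)\Id$. Rescale and rotate so that the maximum of $f$ on the unit sphere equals one and is attained at the first basis vector. Then $\ell^2\le m^2+1\le Cm^2$, by the Poincar\'e inequality and \eqref{eq:mlow}. Write
\[
mf=f^2+m^2/4-(f-m/2)_+^2-(m/2-f)_+^2 .
\]
The function $(f-m/2)_+^2$ is convex, so its matrix $A$ is positive semi-definite. For the last term, we use that $\|A(F)\|_{\mathrm{op}}\le\sqrt2\,\|F\|_{L_2}$ for every $F$. Since $1/D=\|A(f)\|_{\mathrm{op}}/m$, we arrive at
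\begin{equation}
\label{eq:boot}
1/D\le C/d+\prob\{M\le m/2\}^{1/2}.
\end{equation}

We use \eqref{eq:boot} twice. The first use needs a lower bound on $m$, which is known \citep[Proposition~16]{tikh18} and has the following short proof. The function $F(y)=\expec[f(G)^2\mid G_1=y]$ is even and convex, with $F(0)\le\ell^2$ and $F(y)\ge y^2$. Its slope at $2\ell$ is thus at least $3\ell/2$, and the measure $F''$ gives mass at least $3\ell$ to $[-2\ell,2\ell]$. Hence
\[
\frac{2\ell^2}d=\expec\bigl[(G_1^2-1)F(G_1)\bigr]=\int\frac{e^{-y^2/2}}{\sqrt{2\pi}}F''(\dd y)\ge\frac{3\ell e^{-2\ell^2}}{\sqrt{2\pi}},
\]
and so $d\le Ce^{3m^2}$. By Gaussian concentration, $\prob\{M\le m/2\}\le e^{-m^2/8}\le Cd^{-1/24}$. Then \eqref{eq:boot} gives $D\ge cd^{1/48}$.

Now \eqref{eq:b} with $\eps=1/2$ improves the bound to $\prob\{M\le m/2\}\le C\exp(-cd^c)\le Cd^{-2}$. A second use of \eqref{eq:boot} gives $D\ge cd$. Since also $D\le d$, the last assertion follows from Theorem~\ref{thm:tails} after a change of constants.
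\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dvor}]
We use the net argument of \citet{milman}. Let $\Xi$ be a $d\times k$ matrix of independent standard Gaussian variables. Its range is a uniformly distributed subspace. Let $\eta=\eps/20$ and take an $\eta$-net of the unit sphere of $\R^k$ with at most $(3/\eta)^k\le\eps^{-7k}$ points. Consider the two norms
\[
x\mapsto\|\Xi x\|/\expec\|G\|\qquad\text{and}\qquad x\mapsto|\Xi x|/\expec|G| .
\]
Apply Theorem~\ref{thm:norms} to the first. Apply Theorem~\ref{thm:tails} to the second, for which $D=d$ by rotation invariance. Outside an event of probability at most $C\eps^{-7k}d^{-c\eps}$, both norms take values in $[1-\eta,1+\eta]$ on the net. By the triangle inequality, their values on the whole sphere then lie between $(1-3\eta)/(1-\eta)$ and $(1+\eta)/(1-\eta)$. As $(1+\eta)^2/(1-3\eta)^2\le1+\eps$, the range of $\Xi$ is $(1+\eps)$-spherical.

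If the constant in the bound on $k$ is small enough, the exceptional probability is at most $\min(1,Cd^{-c\eps})$. After decreasing $c$, this is at most $2d^{-c\eps}$.
\end{proof}

\section{Discussion}
\label{sec:disc}

The constants in Theorem~\ref{thm:tails} are universal, but we have not tried to optimize them. Are the exponents in \eqref{eq:cube} asymptotically the worst possible among norms in the $\ell$-position? Our method loses a constant factor in Lemma~\ref{lem:two} for each Hermite degree and cannot decide this.

\citet{ms} asked when the variance of the common component gives the correct order of the variance of the maximum. Take that component to be the linear part of the maximum, with variance $s^2$. The variance of the maximum is then $s^2$ plus that of the reduced maximum, so \eqref{eq:var} provides a sufficient condition. A necessary and sufficient condition would need further information, because \eqref{eq:var} is not always of the right order. For the largest eigenvalue of a symmetric Gaussian matrix, for instance, it gains a logarithm over the Poincar\'e inequality, whereas the true gain is a power of the dimension.

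Finally, the localization in the proof of Theorem~\ref{thm:hess} relies on the fact that the conditional laws remain Gaussian. We do not know whether a similar inequality holds for other product measures or for uniformly log-concave measures.

\begin{thebibliography}{99}

\bibitem[Benjamini et~al.(1999)]{bks}
Benjamini, I., Kalai, G., Schramm, O., 1999. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. Inst. Hautes \'Etudes Sci. 90, 5--43.

\bibitem[Chatterjee(2014)]{chatterjee}
Chatterjee, S., 2014. Superconcentration and Related Topics. Springer, Cham.

\bibitem[Cordero-Erausquin and Ledoux(2012)]{cel}
Cordero-Erausquin, D., Ledoux, M., 2012. Hypercontractive measures, Talagrand's inequality, and influences. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2050. Springer, 169--189.

\bibitem[De et~al.(2021)]{dns}
De, A., Nadimpalli, S., Servedio, R.A., 2021. Convex influences. arXiv:2109.03107.

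\bibitem[Eldan(2013)]{eldan}
Eldan, R., 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23, 532--569.

\bibitem[Harg\'e(2004)]{harge}
Harg\'e, G., 2004. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Related Fields 130, 415--440.

\bibitem[Keller and Kindler(2013)]{kk}
Keller, N., Kindler, G., 2013. Quantitative relation between noise sensitivity and influences. Combinatorica 33, 45--71.

\bibitem[Milman(1971)]{milman}
Milman, V.D., 1971. New proof of the theorem of A. Dvoretzky on intersections of convex bodies. Funct. Anal. Appl. 5, 288--295.

\bibitem[Mordant and Segers(2021)]{ms}
Mordant, G., Segers, J., 2021. Maxima and near-maxima of a Gaussian random assignment field. Statist. Probab. Lett. 173, 109087.

\bibitem[Paouris et~al.(2022)]{ptv}
Paouris, G., Tikhomirov, K., Valettas, P., 2022. Hypercontractivity and lower deviation estimates in normed spaces. Ann. Probab. 50, 688--734. arXiv:1906.03208.

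\bibitem[Paouris and Valettas(2018a)]{pva}
Paouris, G., Valettas, P., 2018a. A Gaussian small deviation inequality for convex functions. Ann. Probab. 46, 1441--1454.

\bibitem[Paouris and Valettas(2018b)]{pvb}
Paouris, G., Valettas, P., 2018b. Dichotomies, structure, and concentration in normed spaces. Adv. Math. 332, 438--464. arXiv:1708.05149.

\bibitem[Queyranne(1998)]{queyranne}
Queyranne, M., 1998. Minimizing symmetric submodular functions. Math. Programming 82, 3--12.

\bibitem[Schramm and Steif(2010)]{ss}
Schramm, O., Steif, J.E., 2010. Quantitative noise sensitivity and exceptional times for percolation. Ann. of Math. 171, 619--672.

\bibitem[Talagrand(1994)]{talagrand}
Talagrand, M., 1994. On Russo's approximate zero-one law. Ann. Probab. 22, 1576--1587.

\bibitem[Tanguy(2015)]{tanguy15}
Tanguy, K., 2015. Some superconcentration inequalities for extrema of stationary Gaussian processes. Statist. Probab. Lett. 106, 239--246.

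\bibitem[Tanguy(2018)]{tanguy18}
Tanguy, K., 2018. Talagrand inequality at second order and application to Boolean analysis. arXiv:1801.08931.

\bibitem[Tikhomirov(2014)]{tikh14}
Tikhomirov, K., 2014. The randomized Dvoretzky's theorem in $\ell_\infty^n$ and the $\chi$-distribution. In: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116. Springer, 455--463.

\bibitem[Tikhomirov(2018)]{tikh18}
Tikhomirov, K., 2018. Superconcentration, and randomized Dvoretzky's theorem for spaces with 1-unconditional bases. J. Funct. Anal. 274, 121--151. arXiv:1702.00859.

\end{thebibliography}

\end{document}
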